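\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\A}{\mathcal{A}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Oh}{\mathcal{O}}
\newcommand{\Oracle}{\mathrm{Oracle}}

\title{Thompson Sampling at the Gaussian Width for\\ Real-Valued Combinatorial Pure Exploration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In real-valued combinatorial pure exploration (R-CPE-MAB), a player samples $d$ arms with unknown mean vector $\mu$ and must find the maximizer of $\mu^\top\pi$ over a finite set $\A\subset\R^d$ that is accessed through a linear optimization oracle. We introduce the ChainTS-Explore algorithm. Apart from an iterated logarithm and an additive $d\log d$, its expected sample complexity is
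\[
\Oh\Big(\rho_*\log\tfrac1\delta+\gamma_*\log^5 d+\gamma_*\tfrac{\log(1/\delta)}{\log(1/q)}\Big).
\]
Here $\rho_*\log(1/\delta)$ is the information-theoretic lower bound, $\gamma_*$ is the squared Gaussian width of the instance, and $q\in[\delta,0.1]$ is a parameter. The number of oracle calls is $\mathrm{poly}(d)/q$ up to logarithms. The bound removes the unbounded problem-dependent factor and the $\log|\A|$ terms of the GenTS-Explore algorithm. It also removes the factor $\log(1/\Delta_{\min})$ present in earlier Gaussian-width bounds, including those that enumerate $\A$. For every linear program with a nondegenerate optimum, we obtain a leading term that is optimal up to a universal constant and a second term $\rho_*\log^6d$, with polynomially many oracle calls.
\end{abstract}

\section{Introduction}
Combinatorial pure exploration (CPE-MAB) asks a player to solve
\[
\text{maximize }\ \mu^\top\pi\quad\text{subject to }\ \pi\in\A
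\]
when $\mu$ can only be learned from noisy samples of its coordinates \cite{SChen,LChen}. The ordinary model has $\A\subseteq\{0,1\}^d$. The real-valued model, R-CPE-MAB, allows $\A\subset\R^d$ and so covers transportation plans, knapsacks and production plans. These sets are usually too large to list.

Nakamura and Sugiyama \cite{NS} gave an algorithm for this setting, GenTS-Explore, by extending TS-Explore \cite{WZ}. Their main theorem states that, for $q\in[\delta,0.1]$ and $R$-sub-Gaussian rewards, it finds the best action with probability $1-\delta$ after
\begin{equation}\label{eq:source}
\Oh\Big(R^2\,\mathbf H^{\mathrm R}\,\frac{(\log(|\A|\mathbf H^{\mathrm R})+\log(1/\delta))^2}{\log(1/q)}\Big)
\end{equation}
pulls. The hardness measure $\mathbf H^{\mathrm R}$ can exceed the lower-bound constant $\rho_*$ by an arbitrary factor, and $\log|\A|$ can be of order $d$ or more. They ask whether $\log|\A|$ can be removed for exponentially large action sets.

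The natural replacement for $\rho_*\log|\A|$ is the squared Gaussian width $\gamma_*$ of Katz-Samuels et al.\ \cite{KS}. Their Peace algorithm pays $\gamma_*$ once for every dyadic scale of the reward gaps. With real-valued actions, no function of $d$ bounds the number of these scales. Moreover, the oracle version of Peace is stated only for $\A\subseteq\{0,1\}^d$.

In this study, we show that $\gamma_*$ needs to be paid only $\Oh(\log^5 d)$ times, for every action set and with the oracle alone (Theorem~\ref{thm:main}). The proof has two ingredients. The first is an arm selection strategy that spends at least half of its effort on arms that an optimal design would also pull. The second is a chain of $\Oh(\log d)$ copies of the data, each correcting the bias of the one below it. The chain lets the same samples serve all scales.

\section{Problem Formulation}
There are $d$ arms. Pulls of arm $s\in[d]$ give independent rewards with mean $\mu_s$ that are $R$-sub-Gaussian for a known $R>0$. The set $\A\subset\R^d$ is finite, $|\A|\ge2$, and $\mu^\top\pi$ has a unique maximizer $\pi^*\in\A$. We write $\Delta_\pi=\mu^\top(\pi^*-\pi)$ and $\Delta_{\min}=\min_{\pi\ne\pi^*}\Delta_\pi$. An algorithm is \emph{$\delta$-correct} if it outputs $\pi^*$ with probability at least $1-\delta$ on every instance. Its number of pulls is $T$.

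Throughout, $g$ is a standard Gaussian vector of the appropriate dimension, $\odot$ is the coordinatewise product, and $\Oh(\cdot)$ hides universal constants.

\subsection{Technical Assumptions}
As in \cite{NS}, we assume an \emph{offline oracle}: $\Oracle(\theta)$ returns a maximizer of $\theta^\top\pi$ over $\A$, with a fixed rule for ties. We assume nothing else about $\A$, and the player need not know $|\A|$. Arithmetic is exact, and the player can draw Gaussian variables.

\section{Hardness Measures and Lower Bounds of R-CPE-MAB}\label{sec:lower}
Define the seminorm $\|x\|_*=\max_{\pi\ne\pi^*}|x^\top(\pi^*-\pi)|/\Delta_\pi$. For a positive probability vector $\omega$, let
\[
\rho(\omega)=\max_{\pi\ne\pi^*}\sum_{s=1}^d\frac{(\pi^*_s-\pi_s)^2}{\omega_s\Delta_\pi^2},
\qquad
\gamma(\omega)=\big(\E\|\omega^{-1/2}\odot g\|_*\big)^2 ,
\]
and put $\rho_*=\inf_\omega\rho(\omega)$ and $\gamma_*=\inf_\omega\gamma(\omega)$. The width $\gamma^{\mathrm P}$ of \cite{KS} is defined like $\gamma_*$, but without the absolute value in $\|\cdot\|_*$.

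The measures of \cite{NS} are $\mathbf H^{\mathrm N}=\sum_sU_s/\Delta_{(s)}^2$ and $\mathbf H^{\mathrm R}=\sum_sV_s/\Delta_{(s)}^2$, one for each of their arm selection strategies. Here
\[
\Delta_{(s)}=\min_\pi\frac{\Delta_\pi}{|\pi_s^*-\pi_s|},\qquad
U_s=\max_{\pi,\pi'}\frac{\|\pi-\pi'\|_2^2}{|\pi_s^*-\pi_s|^2},\qquad
V_s=\max_{\pi,\pi'}\frac{|\pi_s-\pi'_s|\,\|\pi-\pi'\|_1}{|\pi_s^*-\pi_s|^2},
\]
over $\pi,\pi'\in\A$ with $\pi_s\ne\pi^*_s$. Let $\deg_*<|\A|$ be the number of edges of $\mathrm{conv}(\A)$ at $\pi^*$. The following relations are essentially known \cite{KS,NS}. We prove them in the appendix.

\begin{proposition}\label{prop:measures}
We have
\[
\rho_*\le\min\{\mathbf H^{\mathrm N},\mathbf H^{\mathrm R}\},\qquad
\tfrac12\rho_*\le\gamma_*\le\rho_*\min\{d,\,2\log(2\deg_*)\},\qquad
\gamma_*\le4\rho_*+16\gamma^{\mathrm P}.
\]
\end{proposition}

Three lower bounds are known for unit-variance Gaussian arms.
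\begin{itemize}
\item Every $\delta$-correct algorithm has $\E[T]\ge\rho_*\log(1/(2.4\delta))$ \cite{Fiez}.
\item A fixed design followed by the empirically best action needs $\Omega(\gamma^{\mathrm P}+\rho_*\log(1/\delta))$ pulls, even if the design is chosen with knowledge of $\mu$ \cite{KS}.
\item For every $\delta$-correct algorithm with $\delta<0.1$, there are instances with $|\A|=2^{\Omega(d)}$ on which $\E[T]=\Omega(\rho_*\log(|\A|/\delta))$ \cite{LChen}.
\end{itemize}

\section{ChainTS-Explore Algorithm}
We first describe the algorithm and state the guarantees of its two subroutines. We then give the sample complexity bound and compare it with earlier ones.

\subsection{Outline of the ChainTS-Explore Algorithm}
Algorithm~\ref{alg:main} doubles its budget in every epoch, and each subroutine call uses fresh samples. The first call in an epoch gives the high-probability bound. The second finds a candidate at constant confidence and then verifies it, as in \cite{Karnin,LChen}, and gives the bound in expectation.

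\begin{algorithm}[h]
\caption{ChainTS-Explore$(q,\delta)$}\label{alg:main}
\begin{algorithmic}[1]
\FOR{$\ell=1,2,\dots$}
\STATE $q_\ell\leftarrow q/(4\ell^2)$, \ $\delta_\ell\leftarrow\delta/(4\ell^2)$
\STATE If \textsc{Estimate}$(2^\ell,q_\ell,\delta_\ell)$ returns $\theta$, output $\Oracle(\theta)$ and stop \label{line:hp}
\STATE If \textsc{Estimate}$(2^\ell,0.1,0.1)$ returns $\theta$ and \textsc{Verify}$(\theta,m2^\ell,q_\ell,\delta_\ell)$ accepts, output $\Oracle(\theta)$ and stop \label{line:exp}
\ENDFOR
\end{algorithmic}
\end{algorithm}

We set $D=d(d+1)$ and $m=\lceil\log_2(100D)\rceil\ge8$. A subroutine called with parameters $0<\delta\le q\le0.1$ uses
\[
b=\log\tfrac1q,\qquad \chi=\frac{\log(1/\delta)}{b},\qquad \Lambda=m+\log\tfrac1\delta,\qquad k=d+\lceil4\Lambda\rceil,\qquad M=\lceil2k/q\rceil .
\]
Its analysis also uses $\Gamma=128\gamma_*+1024\rho_*b$. The universal constant $C_0\ge1$ is that of Lemma~\ref{lem:tail}.

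\subsubsection{Arm Selection Strategy}
For an estimate $\theta$, write $\hat\pi=\Oracle(\theta)$ and $\hat\Delta_\pi=\theta^\top(\hat\pi-\pi)$. Following \cite{KS}, we normalize by regularized gaps. For $r\ge0$, let
\[
\mathcal Y_{\theta,r}=\Big\{\pm\frac{\pi-\hat\pi}{\hat\Delta_\pi+r}:\pi\in\A\setminus\{\hat\pi\}\Big\},
\qquad \|x\|_{\theta,r}=\max_{y\in\mathcal Y_{\theta,r}}y^\top x .
\]
These are defined when all denominators are positive. The \emph{gain} of a perturbation $x$ is
\[
G(x)=\max_{\pi\in\A,\ \pm}(\theta\pm x)^\top(\pi-\hat\pi)\ge0 .
\]
It is a two-sided version of the gap $\tilde\Delta$ used in \cite{WZ,NS}, and it costs two oracle calls.

We have $\|x\|_{\theta,r}\le1$ if and only if $G(x)\le r$. If $G(x)\ge r$ and $G(x)>0$, the maximizing action and sign give a \emph{witness} $y\in\mathcal Y_{\theta,r}$ with $y^\top x\ge1$, and the inequality is strict if $G(x)>r$. By scaling, for any $c>0$, two oracle calls either confirm $\|x\|_{\theta,r}\le c$ or give a witness with $y^\top x>c$.

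For a positive vector $\sigma$, the procedure \textsc{Probe}$(\theta,\sigma)$ draws $M$ independent copies $x^1,\dots,x^M$ of $\sigma\odot g$ and returns the $k$-th largest gain $r$. If $r>0$, it takes the set $I$ of indices of the $k$ largest gains, with witnesses $y^i\in\mathcal Y_{\theta,r}$, and also returns
\begin{equation}\label{eq:rule}
p_s=\frac{|v_s|}{\|v\|_1},\qquad\text{where}\quad v=\frac1k\sum_{i\in I}x^i\odot y^i .
\end{equation}
The next pulls are shared among the arms in the proportions $p$. The scale $r$ is read off from the perturbations, so the algorithm never has to step through the scales.

\subsubsection{Reusing Samples}
Sample means with data-dependent counts are biased. For example, let all rewards be $\mathcal N(0,1)$, pull each arm once, and pull again the arms whose reward was positive. The sample means then add up to order $-d$, whereas fixed counts would give order $\sqrt d$. So we cannot apply fixed-count tail bounds to reused samples. Drawing new samples at every scale avoids the bias, and this is what costs Peace its extra factor.

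Instead, \textsc{Estimate} (Algorithm~\ref{alg:est}) keeps $m+1$ independent tables $X^0,\dots,X^m\in\R^D$, indexed by $(s,i)\in[d]\times[d+1]$. The entry $X^j_{s,i}$ is the sum of its own $h$ rewards of arm $s$, divided by $R\sqrt h$. Each table has a correction $B^j\in\R^D$, and we write $Z^j=X^j-B^j$. For the current counts $n_s$ and the current $\theta$ and $r$, define
\[
(Lx)_s=\frac{R}{n_s\sqrt h}\sum_{i\le n_s}x_{s,i},\qquad
K=\mathrm{conv}(\lambda L^\top\mathcal Y_{\theta,r}),\qquad
N(x)=\max_{y\in K}y^\top x=\lambda\|Lx\|_{\theta,r},
\]
where $\lambda$ is set in Algorithm~\ref{alg:est}. Two oracle calls confirm $N(x)\le c$ or give a witness in $K$. Only entries with $i\le n_s$ are ever read, so only these are sampled.

\begin{algorithm}[h]
\caption{\textsc{Estimate}$(h,q,\delta)$}\label{alg:est}
\begin{algorithmic}[1]
\STATE $\eta\leftarrow121(m+\sqrt{\Lambda/b})$, \ $\lambda\leftarrow4(m+C_0)\eta$, \ $w\leftarrow(1,\dots,1)$, \ $B^0,\dots,B^m\leftarrow0$
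\FOR{at most $2D$ rounds}
\STATE $n_s\leftarrow\lceil w_s\rceil$, \ $\sigma_s\leftarrow\lambda R/\sqrt{hn_s}$; sample all missing entries $X^j_{s,i}$ with $i\le n_s$
\STATE $\theta\leftarrow LZ^0$, \ $(r,p)\leftarrow\textsc{Probe}(\theta,\sigma)$
\STATE Run \textsc{Compare}$(Z^j-Z^{j-1})$ for $j=1,\dots,m$ in order, until one call returns a vector $u$
\IF{call $j$ returned $u$ (a \emph{repair at link $j$})}
\STATE $B^{j-1}\leftarrow B^{j-1}-2u$, \ $B^j\leftarrow B^j+u$
\ELSE
\STATE (A \emph{quiet round}.) If $r=0$, return $\theta$
\STATE If this is the $(d+1)$-st quiet round, give up; otherwise $w\leftarrow w+p$
\ENDIF
\ENDFOR
\STATE Give up
\end{algorithmic}
\end{algorithm}

A repair pulls two adjacent tables together, but it also reveals information about the upper one. \textsc{Compare} (Algorithm~\ref{alg:cmp}) chooses the direction so that the information revealed is a small fraction of the progress made. It uses
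\[
t_i=4^{-i}/b,\qquad a_i=100\,(1/t_i+\Lambda).
\]
As a result, the bound on the total size of the repairs halves from each link to the next. With high probability the last table is never repaired, and it can then be treated as fresh data.

\begin{algorithm}[h]
\caption{\textsc{Compare}$(x)$}\label{alg:cmp}
\begin{algorithmic}[1]
\STATE If $N(x)\le\eta$, return nothing. Otherwise take a witness $y\in K$ with $y^\top x>\eta$, and set $y_0\leftarrow0$
\FOR{\emph{depth} $i=1,\dots,m$}
\STATE Draw standard Gaussian vectors until one, $g_i$, has $N(g_i)\le1$; return nothing if $\lceil\Lambda\rceil$ draws fail \label{line:rej}
\STATE $W_i\leftarrow y+t_ig_i$, \ $y_i\leftarrow\textsc{Project}(W_i,t_i)$, \ $u\leftarrow\frac16\sqrt{a_i/t_i}\,(y_i-y_{i-1})$
\STATE If $u^\top x\ge2a_i$, return $u$
\ENDFOR
\STATE Return nothing
\end{algorithmic}
\end{algorithm}

\textsc{Project}$(W,t)$ is a deterministic Frank--Wolfe projection onto $K$. It starts at $z=0$, repeats the following step at most $\lceil17/t^2\rceil$ times, and returns $z$.
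\begin{quote}
Let $c=(W-z)^\top z+t$. If $c>0$ and $N(W-z)\le c$, stop. Otherwise take $z'=0$ if $c\le0$, or a witness $z'\in K$ with $(W-z)^\top z'>c$ if $c>0$. Set $z\leftarrow z+\frac t4(z'-z)$.
\end{quote}

Several of these ideas come from privacy and adaptive data analysis. Updating only on a detected error is from \cite{HR}. Consulting a holdout only on disagreement is from \cite{Dwork}, and bounding bias by information is from \cite{Dwork,RZ}. Adding noise and projecting onto a body of small width is from \cite{NTZ,DNT}, and a multiscale version appears in \cite{BBNS}. We combine them through the weighted chain of tables, which works for seminorms known only through the oracle.

\begin{proposition}\label{prop:est}
\textsc{Estimate}$(h,q,\delta)$ makes at most $3d(m+1)h$ pulls. With probability at least $1-\delta$, both of the following hold.
\begin{enumerate}
\item[(a)] If it returns $\theta$, then $\|\theta-\mu\|_{\theta,0}\le1/4$ and $\Oracle(\theta)=\pi^*$.
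\item[(b)] If $hd\ge2\lambda^2R^2\Gamma$, it does not give up.
\end{enumerate}
\end{proposition}

\subsubsection{Verification}
\textsc{Verify}$(\theta,h,q,\delta)$ sets $\lambda'=12C_0\sqrt\chi$ and $w=(1,\dots,1)$. It calls \textsc{Probe}$(\theta,\sigma)$ with $n_s=\lceil w_s\rceil$ and $\sigma_s=\lambda'R/\sqrt{hn_s}$. While the result has $r>0$, it sets $w\leftarrow w+p$ and calls again, and it rejects if the $(d+1)$-st call still has $r>0$. Once $r=0$, it pulls each arm $s$ exactly $hn_s$ times. It accepts if the sample means $\hat\mu$ satisfy $\|\hat\mu-\theta\|_{\theta,0}\le1/2$.

\begin{proposition}\label{prop:ver}
\textsc{Verify}$(\theta,h,q,\delta)$ makes at most $3dh$ pulls. If $\Oracle(\theta)\ne\pi^*$, it accepts with probability at most $\delta$. If $\|\theta-\mu\|_{\theta,0}\le1/4$ and $hd\ge2\lambda'^2R^2\Gamma$, it accepts with probability at least $0.9$.
\end{proposition}

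\subsection{Sample Complexity Upper Bounds of the ChainTS-Explore Algorithm}

\begin{theorem}\label{thm:main}
Let $0<\delta\le q\le0.1$, and put
\[
\chi=\frac{\log(1/\delta)}{\log(1/q)},\qquad \beta=\log\frac1\delta+\log\log(16+R^2\rho_*).
\]
On every instance of R-CPE-MAB, ChainTS-Explore satisfies
\begin{equation}\label{eq:exp}
\E[T]=\Oh\Big(R^2\rho_*\beta+R^2\gamma_*\big(\chi+\log^5(2d)\big)+d\log(2d)\Big).
\end{equation}
With probability at least $1-\delta$, it outputs $\pi^*$ and
\begin{equation}\label{eq:hp}
T=\Oh\Big(R^2(\rho_*\beta+\gamma_*\chi)\log^5(2d)+d\log(2d)\Big).
\end{equation}
It makes at most $\mathrm{poly}(d)\,q^{-1}\log(1/\delta)\log^4T$ oracle calls.
\end{theorem}

As in GenTS-Explore, a smaller $q$ buys fewer pulls with more oracle calls. The choice $q=\delta$ gives $\chi=1$. When $\pi^*$ has polynomially many neighbors, a polynomially small $q$ is already enough.

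\begin{corollary}\label{cor:deg}
Suppose $\deg_*\le(2d)^c$, and let $q=\max\{\delta,1/(10d)\}$. Then ChainTS-Explore makes at most $\mathrm{poly}(d)\log(1/\delta)\log^4T$ oracle calls. With a constant depending only on $c$,
\[
\E[T]=\Oh\big(R^2\rho_*(\beta+\log^6(2d))+d\log(2d)\big).
\]
\end{corollary}

In the comparisons below, we set aside the iterated logarithm and the term $d\log(2d)$. An iterated logarithm is unavoidable even for two arms \cite{lil}.

\subsubsection{Comparison to the Lower Bounds}
For $q=\delta$, and in Corollary~\ref{cor:deg}, the coefficient of $\log(1/\delta)$ in $\E[T]$ matches the first lower bound of Section~\ref{sec:lower} up to a constant. For $q=\delta$, the whole of \eqref{eq:exp} is within $\Oh(\log^5(2d))$ of the best fixed design chosen with knowledge of $\mu$. The third lower bound and Proposition~\ref{prop:measures} show that the $\gamma_*$ term can be improved by at most this factor in the worst case.

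\subsubsection{Comparison with Existing Works in the R-CPE-MAB}
Proposition~\ref{prop:measures} gives
\[
\rho_*\log\tfrac1\delta+\gamma_*\chi=\Oh\Big(\rho_*\,\frac{(\log|\A|+\log(1/\delta))^2}{\log(1/q)}\Big),\qquad \rho_*\le\min\{\mathbf H^{\mathrm N},\mathbf H^{\mathrm R}\}.
\]
So neither of our bounds exceeds \eqref{eq:source} by more than $\Oh(\log^5(2d))$. The bound \eqref{eq:exp} is at most of the order of \eqref{eq:source} whenever $\log|\A|\ge\log(1/q)\log^5(2d)$. This includes exponentially large $\A$ with $1/q$ polynomial in $d$.

The gain can be exponential. Take $R=1$, $\delta=0.1$, $\mu=(1,\dots,1)$ and $\A=\prod_{s=1}^d\{0,2^s\}$. Then $\rho_*=\deg_*=d$, so our bounds are $\Oh(d\log^6(2d))$. In contrast, $\mathbf H^{\mathrm N},\mathbf H^{\mathrm R}\ge2^{d-1}$.

The CombGapE algorithm \cite{CombGapE} enumerates $\A$, and its bound also scales with $\mathbf H^{\mathrm R}$.

\subsubsection{Comparison with Existing Works in the Ordinary CPE-MAB}
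Let $J$ be the number of dyadic gap scales, which is of order $\log(1/\Delta_{\min})$ after normalization. For $\A\subseteq\{0,1\}^d$, Chen et al.\ \cite{LChen} obtain $\Oh(\rho_*\log(1/\delta)+\rho_*J\log(J|\A|))$. The oracle version of Peace obtains $\Oh(J\gamma_*\log(J/\delta)+dJ)$ \cite{KS}. Tzeng et al.\ \cite{Tzeng} attain the exact asymptotic constant in polynomial time, for binary actions with semi-bandit feedback. Theorem~\ref{thm:main} contains neither $J$ nor $|\A|$ and allows real-valued actions, but it does not give the exact constant.

\subsubsection{Comparison with Existing Works in the Transductive Bandits Literature}
RAGE \cite{Fiez} and Peace \cite{KS} enumerate $\A$. In simplified form, their bounds are $\Oh(J\rho_*\log(J|\A|/\delta)+dJ)$ and $\Oh(J\gamma_*+J\rho_*\log(J/\delta)+dJ)$. In the example above, $J$ is of order $d$, and these bounds are at least of order $d^3$ and $d^2$. With $q=\delta$, the bound \eqref{eq:exp} removes $J$ from the confidence term and replaces it by $\log^5(2d)$ in the width term. When $J<\log^5(2d)$, the width term of Peace is the smaller one.

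Two further results have different goals. The oracle-based method of \cite{PEPS} has an asymptotic guarantee. The Gaussian-width bounds of \cite{Maiti} are minimax bounds for finding an $\varepsilon$-optimal arm.

\section{Applications}
A nondegenerate vertex of a polytope in $\R^d$ has at most $d$ neighbors. Hence Corollary~\ref{cor:deg} applies with $c=1$ to every linear program with a bounded feasible region and a unique, nondegenerate optimum. For these programs, ChainTS-Explore is within a polylogarithmic factor of the lower bound at every confidence level, however many vertices there are and however the coefficients are scaled.

\subsection{The Production Planning Problem}
Here $\A$ is the vertex set of a bounded region $\{\pi\ge0:\boldsymbol M\pi\le v^{\max}\}$. For any number of materials and almost every $v^{\max}>0$, all vertices are nondegenerate.

\subsection{The Optimal Transport Problem}
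A transportation polytope with positive supplies and demands is nondegenerate if no nonempty proper set of suppliers has the same total as a set of demanders. This holds for almost all balanced supplies and demands. In the degenerate case, Theorem~\ref{thm:main} still applies, with $\gamma_*\le d\rho_*$.

\section{Conclusion}
We showed that the offline oracle is enough to solve R-CPE-MAB with a sample complexity governed by $\rho_*$ and $\gamma_*$, with no further dependence on the size of the action set or on the range of the gaps. This answers the question of \cite{NS}. The result is theoretical: the constants and the degree of the polynomial in the oracle count are large, and we ran no experiments. Whether the factor $\log^5(2d)$ can be replaced by a constant remains open.

\appendix

\section{Standard Facts}
We use three standard facts.
\begin{itemize}
\item[(F1)] If $f$ is $c$-Lipschitz and $a$ is the mean or a median of $f(g)$, then $\Pr[f(g)>a+t]\le e^{-t^2/(2c^2)}$ for $t\ge0$.
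\item[(F2)] If $f$ is convex and $|\sigma_s|\le\sigma_s'$ for all $s$, then $\E f(\sigma\odot g)\le\E f(\sigma'\odot g)$. This follows from Jensen's inequality.
\item[(F3)] There is a universal $C$ with the following property. If $\xi$ has independent, centered, $1$-sub-Gaussian coordinates, then $\E N(\xi)^t\le C^t\,\E N(g)^t$ for every seminorm $N$ and every $t\ge1$. This is symmetrization followed by the tail comparison principle \cite[Lemma 4.6]{LT}.
\end{itemize}

\section{Proof of Proposition \ref{prop:measures}}
Fix $\pi\ne\pi^*$ and let $z=\pi^*-\pi$. If $z_s\ne0$, choosing $\pi'=\pi^*$ in the definitions gives
\[
U_s/\Delta_{(s)}^2\ge\|z\|_2^2/\Delta_\pi^2,\qquad V_s/\Delta_{(s)}^2\ge|z_s|\,\|z\|_1/\Delta_\pi^2 .
\]
With $\tau_s$ equal to either left-hand side, $\sum_{s:z_s\neq0}z_s^2/\tau_s\le\Delta_\pi^2$. Taking $\omega\propto\tau$ proves the first claim. Arms on which all actions agree are given vanishing weight.

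For the second claim, fix $\omega$ and let $Y_\pi=(\omega^{-1/2}\odot g)^\top(\pi^*-\pi)/\Delta_\pi$. The largest variance among the $Y_\pi$ is $\rho(\omega)$. Since $(\E|g_1|)^2\ge1/2$ and $\E\|g\|_2^2=d$, we get $\rho(\omega)/2\le\gamma(\omega)\le d\rho(\omega)$. Each $\pi-\pi^*$ is a nonnegative combination of the edge vectors at $\pi^*$. Hence each $Y_\pi$ is a convex combination of the $Y_{\pi'}$ with $\pi'$ adjacent to $\pi^*$. The Gaussian maximal inequality now gives $\gamma(\omega)\le2\rho(\omega)\log(2\deg_*)$.

Finally, for any fixed $\pi_0\ne\pi^*$ we have $\max|Y_\pi|\le|Y_{\pi_0}|+\max Y_\pi-\min Y_\pi$. So $\gamma(\omega)\le2\rho(\omega)+8(\E\max Y_\pi)^2$. Apply this to the average of near-minimizers for $\rho_*$ and $\gamma^{\mathrm P}$. By (F2), averaging costs a factor of at most $2$ in each term. \qed

\section{Useful Lemmas}
The parameters $q$ and $\delta$ are fixed in this section and the next two.

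\begin{lemma}\label{lem:tail}
Let $N(x)=\max_{y\in K}y^\top x$ for a compact set $K=-K$, and suppose $\Pr[N(g)>1]\le q$. Then $\|y\|_2^2\le1/b$ for all $y\in K$. Moreover, there is a universal $C_0\ge1$ such that, for $\xi$ as in (F3) and $t\ge1$,
\[
\Pr\big[N(\xi)>C_0(1+\sqrt{t/b})\big]\le e^{-t}.
\]
\end{lemma}
\begin{proof}
For $b\ge\log10$, the Mills ratio bound gives $\Pr[|g_1|>\sqrt b]\ge0.79\frac{\sqrt b}{1+b}e^{-b/2}\ge e^{-b}=q$. Since $N(g)\ge|y^\top g|$, this forces $\|y\|_2^2\le1/b$. Thus $N$ is $b^{-1/2}$-Lipschitz, and $N(g)$ has median at most $1$. By (F1), $(\E N(g)^t)^{1/t}=\Oh(1+\sqrt{t/b})$. Now apply (F3) and Markov's inequality.
\end{proof}

\begin{lemma}\label{lem:transfer}
If $\|\theta-\mu\|_{\theta,r}\le1/4$, then $\|\cdot\|_{\theta,r}\le2\|\cdot\|_*$. If also $r=0$, then $\Oracle(\theta)=\pi^*$.
\end{lemma}
\begin{proof}
For all $\pi\in\A$, we have $|\mu^\top(\hat\pi-\pi)-\hat\Delta_\pi|\le(\hat\Delta_\pi+r)/4$. Taking $\pi=\pi^*$ gives $\Delta_{\hat\pi}\le r/4$, which proves the second claim. For general $\pi$, it follows that $\Delta_\pi=\Delta_{\hat\pi}+\mu^\top(\hat\pi-\pi)\le\frac54\hat\Delta_\pi+\frac r2$. Therefore
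\[
|x^\top(\pi-\hat\pi)|\le\|x\|_*(\Delta_\pi+\Delta_{\hat\pi})\le2\|x\|_*(\hat\Delta_\pi+r).\qedhere
\]
\end{proof}

Next we fix a target design, which is used only in the analysis. Choose $\omega,\omega'$ with $\gamma(\omega)\le2\gamma_*$ and $\rho(\omega')\le2\rho_*$, and put $\bar\sigma_s^{-2}=128\gamma_*\omega_s+1024\rho_*b\,\omega'_s$. By (F2),
\begin{equation}\label{eq:target}
\sum_s\bar\sigma_s^{-2}=\Gamma,\qquad
\E\|\bar\sigma\odot g\|_*\le\frac18,\qquad
\max_{\pi\ne\pi^*}\frac{\|\bar\sigma\odot(\pi^*-\pi)\|_2^2}{\Delta_\pi^2}\le\frac1{512b}.
\end{equation}
Let $S(\sigma)=\{s:\sigma_s\le\bar\sigma_s\}$ be the set of arms that have reached their target.

\begin{lemma}\label{lem:probe}
For fixed $\theta$ and $\sigma$, with probability at least $1-2e^{-\Lambda}$, the output of \textsc{Probe}$(\theta,\sigma)$ is \emph{good} in the following sense.
\begin{enumerate}
\item[(a)] The seminorm $\|\cdot\|_{\theta,r}$ is defined, and $\Pr_g[\|\sigma\odot g\|_{\theta,r}>1]\le q$.
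\item[(b)] If $r>0$ and $\|\cdot\|_{\theta,r}\le2\|\cdot\|_*$, then $\sum_{s\in S(\sigma)}p_s\le1/2$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) If $\hat\Delta_\pi=0$ for some $\pi\ne\hat\pi$, then almost surely all gains are positive and $r>0$. So the seminorm is almost surely defined.

Let $r_0=\min\{t\ge0:\Pr[G(\sigma\odot g)>t]\le q\}$. It suffices to show $r\ge r_0$, so assume $r_0>0$. Then $\Pr[G(\sigma\odot g)\ge r_0]\ge q$. The number of gains that are at least $r_0$ is therefore binomial with mean at least $2k$. By the Chernoff bound, it is below $k$ with probability at most $e^{-k/4}\le e^{-\Lambda}$.

(b) Let $\varepsilon$ have entries $\pm1$ on $S(\sigma)$ and $0$ elsewhere, and let $I'\subseteq[M]$ have size $k$. Put
\[
F(\varepsilon,I')=\frac1k\sum_{i\in I'}\|\varepsilon\odot x^i\|_* .
\]
By \eqref{eq:target} and (F2), $F$ has mean at most $1/8$ and is a $(512bk)^{-1/2}$-Lipschitz function of the underlying standard Gaussians. By (F1), $\Pr[F>1/4]\le e^{-4bk}=q^{4k}$. There are at most $2^d(eM/k)^k\le(6e/q)^k\le q^{-3k}$ pairs $(\varepsilon,I')$. So all of them have $F\le1/4$, except with probability $q^k\le e^{-\Lambda}$.

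On this event, let $\varepsilon$ carry the signs of $v$ on $S(\sigma)$. Under the hypothesis of (b),
\[
\sum_{s\in S(\sigma)}|v_s|=\frac1k\sum_{i\in I}(y^i)^\top(\varepsilon\odot x^i)\le2F(\varepsilon,I)\le\frac12 .
\]
Also $\|v\|_1\ge\frac1k\sum_{i\in I}(y^i)^\top x^i\ge1$, and the claim follows from \eqref{eq:rule}.
\end{proof}

\begin{lemma}\label{lem:steps}
Let $\lambda>0$ satisfy $hd\ge2\lambda^2R^2\Gamma$. Start from $w=(1,\dots,1)$, with $\sigma_s=\lambda R/\sqrt{h\lceil w_s\rceil}$. Any sequence of updates $w\leftarrow w+p$, in which each $p$ is a probability vector with mass at most $1/2$ on the current $S(\sigma)$, has length at most $d$.
\end{lemma}
\begin{proof}
Let $\bar n_s=\lambda^2R^2/(h\bar\sigma_s^2)$, so that $\sum_s\bar n_s\le d/2$. If $s\notin S(\sigma)$, then $w_s<\bar n_s$. Since $w_s$ starts at $1$ and grows by at most $1$ per update, arm $s$ receives total mass at most $\bar n_s$ while it is outside $S(\sigma)$. Every update places mass at least $1/2$ on such arms.
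\end{proof}

\begin{lemma}\label{lem:project}
In a round of \textsc{Estimate} with a good probe, every depth $i$ carried out by \textsc{Compare} satisfies
\[
\|y-y_i\|_2^2\le3t_i,\qquad\|y-y_{i-1}\|_2^2\le12t_i,\qquad\|u\|_2^2\le a_i .
\]
\end{lemma}
\begin{proof}
The vector $\lambda Lg$ has the law of $\sigma\odot g$, so $\Pr[N(g)>1]\le q$. By Lemma~\ref{lem:tail}, $K$ lies in the Euclidean ball of radius $b^{-1/2}\le1$. Write $t=t_i$ and $W=W_i$.

Each move of \textsc{Project} stays in $K$ and has $(W-z)^\top(z'-z)\ge t$. So it lowers $\|W-z\|_2^2$ by at least $t^2/2-t^2/4=t^2/4$. The total decrease is at most $2N(W)\le2(1+t)\le4$. Hence there are at most $16/t^2$ moves, and the procedure ends through its stopping test. That test gives $(W-y_i)^\top(y-y_i)\le t$, and so
\[
\|y-y_i\|_2^2=(W-y_i)^\top(y-y_i)-t\,g_i^\top(y-y_i)\le t+2tN(g_i)\le3t .
\]
The second claim follows from $t_{i-1}=4t_i$ and $\|y-y_0\|_2^2\le1/b=t_0$. The two claims give $\|y_i-y_{i-1}\|_2\le6\sqrt{t_i}$, which proves the third.
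\end{proof}

\section{Proof of Proposition \ref{prop:est}}
The vector $w$ is updated at most $d$ times, so $n_s\le d+1$ and $\sum_sn_s\le3d$. This bounds the number of pulls.

For the analysis, draw all tables in advance and write $X^j=\nu+\xi^j$, where $\nu_{s,i}=\sqrt h\,\mu_s/R$. The coordinates of $\xi^0,\dots,\xi^m$ are independent, centered and $1$-sub-Gaussian, and $L\nu=\mu$ in every round. Give each probe and each call of \textsc{Compare} its own independent randomness.

We analyze the run that is halted as soon as a probe is not good. By Lemma~\ref{lem:probe}, it differs from the real run with probability at most $4De^{-\Lambda}$. Let $A_j$ be the sum of $a_i$ over all repairs at link $j$, where $i$ is the depth of the repair.

\medskip\noindent\textbf{Step (1): Repairs lower an energy.}
Let $\Phi=\sum_{j=0}^m2^j\|Z^j-\nu\|_2^2$. A repair at link $j$ and depth $i$ adds $2u$ to $Z^{j-1}$ and subtracts $u$ from $Z^j$. With $x=Z^j-Z^{j-1}$, it changes $\Phi$ by
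\[
2^j\big(3\|u\|_2^2-2u^\top x\big)\le2^j(3a_i-4a_i)=-2^ja_i ,
\]
by Lemma~\ref{lem:project}. Using the final corrections, define
\[
\Psi_j=\|\xi^j\|_2^2-\|\xi^j-B^j\|_2^2=2(B^j)^\top\xi^j-\|B^j\|_2^2 .
\]
The total decrease of $\Phi$ is $\sum_j2^j\Psi_j$, and hence
\begin{equation}\label{eq:energy}
\sum_{j=1}^m2^jA_j\le\sum_{j=0}^m2^j\Psi_j .
\end{equation}
A centered $1$-sub-Gaussian variable $\zeta$ has $\E e^{\zeta^2/4}\le\sqrt2$. So, except with probability $(m+1)e^{-\Lambda}$,
\begin{equation}\label{eq:norms}
\|\xi^j\|_2^2\le2D+4\Lambda\le3D\Lambda\qquad(0\le j\le m).
\end{equation}

\medskip\noindent\textbf{Step (2): A change of measure.}
Fix $j\in[m]$. We show that, except with probability $e^{-\Lambda}$,
\begin{equation}\label{eq:leak}
\Psi_j\le\frac14\sum_{j'\ge j}A_{j'} .
\end{equation}

The \emph{transcript} records the Gaussian draws of each probe and the outcome of each completed round. An outcome is either ``quiet'' or the tuple $(j',i,W_1,\dots,W_i)$ of a repair at link $j'$ and depth $i$. Since \textsc{Project} is deterministic, the transcript and $X^0$ determine $w,\theta,r,K$ and all corrections in every round. Let $P$ be the law of the transcript given all the tables.

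We define a second law $Q$, which depends only on $X^0,\dots,X^{j-1}$. Under $Q$, the probes, the calls of \textsc{Compare} at links below $j$, the updates and the stopping rules are unchanged. If no link below $j$ returns a vector, the round is quiet with probability $1-2^{-m}$. With the remaining probability, we choose $j'\in\{j,\dots,m\}$ and $i\in[m]$ uniformly, set $y_0=0$, and draw successively
\[
W_l\sim\mathcal N(y_{l-1},t_l^2I),\qquad y_l=\textsc{Project}(W_l,t_l),\qquad l=1,\dots,i .
\]
This outcome is then applied as a repair.

We compare the two laws in one round, given the earlier transcript and the current probe.
\begin{itemize}
\item Outcomes at links below $j$ have the same law. In particular, the probability $\kappa$ that none of them occurs is the same.
\item The quiet outcome has probability at most $\kappa$ under $P$, and probability $\kappa(1-2^{-m})$ under $Q$.
\item Consider $(j',i,W_1,\dots,W_i)$ with $j'\ge j$, and let $\varphi_l$ be the density of $\mathcal N(0,t_l^2I)$. Under $Q$, this outcome has density at least $\kappa2^{-m}m^{-2}\prod_{l\le i}\varphi_l(W_l-y_{l-1})$. Under $P$, the witness $y$ at link $j'$ is determined, and rejection sampling inflates a density by at most $1/(1-q)\le2$. So the density is at most $\kappa\prod_{l\le i}2\varphi_l(W_l-y)$, and it vanishes unless every $g_l=(W_l-y)/t_l$ has $N(g_l)\le1$.
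\end{itemize}
In the last case, Lemma~\ref{lem:project} and $y,y_{l-1}\in K$ give
\[
\log\frac{2\varphi_l(W_l-y)}{\varphi_l(W_l-y_{l-1})}
=\log2+\frac{\|y-y_{l-1}\|_2^2}{2t_l^2}+\frac{g_l^\top(y-y_{l-1})}{t_l}
\le\log2+\frac6{t_l}+\frac2{t_l}\le\frac9{t_l}.
\]
The sum over $l\le i$ is at most $12/t_i$, and $\log(2^mm^2)\le3m$. There are at most $d+1$ quiet rounds, and $(1-2^{-m})^{-(d+1)}\le e$. Multiplying over the rounds, we obtain
\[
\frac{dP}{dQ}\le e^{\mathcal C},\qquad \mathcal C=1+\sum\Big(\frac{12}{t_i}+3m\Big),
\]
where the sum is over the repairs at links $j'\ge j$.

Under $Q$, the pair consisting of $X^0$ and the transcript is independent of $\xi^j$. Hence so is $B^j$. Taking expectations over the tables as well, sub-Gaussianity gives
\[
\E_P\,e^{\Psi_j/2-\mathcal C}\le\E_Q\,e^{(B^j)^\top\xi^j-\|B^j\|_2^2/2}\le1 .
\]
By Markov's inequality, $\Psi_j\le2(\mathcal C+\Lambda)$ except with probability $e^{-\Lambda}$.

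If there is no repair at a link $j'\ge j$, then $B^j=0$ and \eqref{eq:leak} is trivial. Otherwise we absorb $1+\Lambda$ into the sum:
\[
\mathcal C+\Lambda\le\sum12\,(1/t_i+\Lambda)\le\frac18\sum_{j'\ge j}A_{j'} .
\]
This proves \eqref{eq:leak}.

\medskip\noindent\textbf{Step (3): The last link is never repaired.}
Assume \eqref{eq:norms}, and assume \eqref{eq:leak} for every $j\in[m]$. Since $\Psi_0\le\|\xi^0\|_2^2$, inequality \eqref{eq:energy} gives
\[
\sum_{j=1}^m2^jA_j\le3D\Lambda+\frac14\sum_{j'=1}^mA_{j'}\sum_{j=1}^{j'}2^j\le3D\Lambda+\frac12\sum_{j=1}^m2^jA_j .
\]
Thus $\sum_j2^jA_j\le6D\Lambda$. Every repair has $a_i\ge100\Lambda$, and $2^m\ge100D$. So there are fewer than $D$ repairs, and none is at link $m$. In particular, $Z^m=X^m$ throughout.

Now consider an auxiliary run with the same randomness, in which \textsc{Compare} is never called at link $m$. This run does not depend on $\xi^m$. In each of its at most $d+1$ quiet rounds, the probe is good, so $\Pr[N(g)>1]\le q$. By Lemma~\ref{lem:tail}, except with probability $(d+1)e^{-\Lambda}$, all these rounds satisfy
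\begin{equation}\label{eq:top}
N(\xi^m)\le C_0(1+\sqrt{\Lambda/b})\le C_0\eta .
\end{equation}
When there is no repair at link $m$, the two runs have the same transcript. Then \eqref{eq:top} holds in every quiet round of the run that we are analyzing.

\medskip\noindent\textbf{Step (4): Quiet rounds are accurate.}
Line~\ref{line:rej} of \textsc{Compare} is executed at most $2Dm^2$ times. It runs out of draws with total probability at most $2Dm^2q^\Lambda\le2Dm^2e^{-2\Lambda}\le2De^{-\Lambda}$. Assume that this does not happen.

We claim that \textsc{Compare}$(x)$ returns a vector whenever $N(x)>\eta$. Since $\Phi$ never increases, \eqref{eq:norms} and $D\le2^m/100$ give
\[
\|x\|_2\le2\sqrt\Phi\le2\sqrt{6\cdot2^mD\Lambda}\le2^{m-1}\sqrt\Lambda .
\]
Suppose that all $m$ depths fail. By Lemma~\ref{lem:project}, $(y-y_m)^\top x\le\sqrt{3t_m}\,\|x\|_2\le\sqrt{\Lambda/b}$. Failure at depth $i$ means that
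\[
(y_i-y_{i-1})^\top x<12\sqrt{a_it_i}=120\sqrt{1+\Lambda t_i}\le120\big(1+2^{-i}\sqrt{\Lambda/b}\big).
\]
Adding these inequalities gives $y^\top x<121(m+\sqrt{\Lambda/b})=\eta$. This contradicts the choice of $y$ and proves the claim.

So in a quiet round, $N(Z^j-Z^{j-1})\le\eta$ for every $j$. Together with \eqref{eq:top}, this yields
\[
\|\theta-\mu\|_{\theta,r}=\frac{N(Z^0-\nu)}\lambda\le\frac{m\eta+C_0\eta}\lambda=\frac14 .
\]

\medskip\noindent\textbf{Step (5): Conclusion.}
A vector is returned only in a quiet round with $r=0$, so Step~(4) and Lemma~\ref{lem:transfer} prove (a).

For (b), recall that there are fewer than $D$ repairs and that $d+1\le D$. So the procedure can give up only after $d+1$ quiet rounds with $r>0$. By Step~(4) and Lemmas~\ref{lem:transfer} and~\ref{lem:probe}(b), each of these rounds has $\sum_{s\in S(\sigma)}p_s\le1/2$. Since repairs do not change $w$, these $d+1$ vectors $p$ would contradict Lemma~\ref{lem:steps}.

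The excluded events have total probability at most
\[
\big(4D+(m+1)+m+(d+1)+2D\big)e^{-\Lambda}\le(7D+2m+1)e^{-m}\delta\le\delta .
\]
This completes the proof. \qed

\section{Proof of Proposition \ref{prop:ver}}
As before, $\sum_sn_s\le3d$. All probes are good except with probability $2(d+1)e^{-\Lambda}\le\delta/50$. Condition on the probes, and assume that they are good. If the procedure reaches $r=0$, its counts are fixed before any pull. Thus $\hat\mu-\mu=\sigma\odot\xi/\lambda'$ with $\xi$ as in (F3), and Lemma~\ref{lem:tail} applies to the seminorm $x\mapsto\|\sigma\odot x\|_{\theta,0}$.

Suppose $\hat\pi\ne\pi^*$, and let $y=(\hat\pi-\pi^*)/\hat\Delta_{\pi^*}\in\mathcal Y_{\theta,0}$. Then $y^\top\theta=1$ and $y^\top\mu<0$, so acceptance implies $y^\top(\hat\mu-\mu)>1/2$. Since $\|\sigma\odot y\|_2^2\le1/b$, this has probability at most $\exp(-\lambda'^2b/8)\le\delta^{18}$. The acceptance probability is therefore at most $\delta/50+\delta^{18}\le\delta$.

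Suppose instead that $\|\theta-\mu\|_{\theta,0}\le1/4$ and $hd\ge2\lambda'^2R^2\Gamma$. By Lemma~\ref{lem:transfer}, $\|\cdot\|_{\theta,r}\le\|\cdot\|_{\theta,0}\le2\|\cdot\|_*$ for all $r\ge0$. Lemmas~\ref{lem:probe}(b) and~\ref{lem:steps} then show that one of the first $d+1$ probes has $r=0$. By Lemma~\ref{lem:tail} with $t=3$, we have $\|\hat\mu-\mu\|_{\theta,0}\le3C_0/\lambda'\le1/4$ except with probability $e^{-3}$. In that case the procedure accepts. Finally, $\delta/50+e^{-3}<0.1$. \qed

\section{Proof of Theorem \ref{thm:main}}
Let $T_\ell=md2^\ell$. By Propositions~\ref{prop:est} and~\ref{prop:ver}, epoch $\ell$ makes at most $15T_\ell$ pulls. Since $\delta\le q$, we have $\log(1/\delta_\ell)/\log(1/q_\ell)\le\chi$.

In terms of the parameters of a subroutine call, $\lambda^2=\Oh(m^4\chi)$, $\lambda'^2=\Oh(\chi)$ and $\chi\Gamma=\Oh(\gamma_*\chi+\rho_*\log(1/\delta))$. Recall also that $\rho_*\le2\gamma_*$. Hence, for a universal constant $C$, the budget condition for line~\ref{line:hp} of Algorithm~\ref{alg:main} holds if
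\begin{equation}\label{eq:c1}
T_\ell\ge CR^2m^5\big(\gamma_*\chi+\rho_*\log(1/\delta)+\rho_*\log\ell\big).
\end{equation}
Both budget conditions for line~\ref{line:exp} hold if
\begin{equation}\label{eq:c2}
T_\ell\ge CR^2\big(\gamma_*m^5+\gamma_*\chi+\rho_*\log(1/\delta)+\rho_*\log\ell\big).
\end{equation}
Let $\ell_1$ be the first epoch from which \eqref{eq:c1} always holds, and define $\ell_2$ in the same way for \eqref{eq:c2}. For $c>0$, we have $2^\ell\ge c\log\ell$ whenever $2^\ell$ exceeds a universal multiple of $c\log\log(16+c)$. We use this with $c=\Oh(R^2\rho_*m^4/d)$ for \eqref{eq:c1} and $c=\Oh(R^2\rho_*/(md))$ for \eqref{eq:c2}. Both are $\Oh(R^2\rho_*)$, because $m=\Oh(\log(2d))$. It follows that $T_{\ell_1}$ is bounded as in \eqref{eq:hp} and $T_{\ell_2}$ is bounded as in \eqref{eq:exp}.

\medskip\noindent\textbf{Correctness and the high-probability bound.}
In epoch $\ell$, the guarantee of Proposition~\ref{prop:est} for line~\ref{line:hp} fails with probability at most $\delta_\ell$. Also, \textsc{Verify} accepts a wrong action with probability at most $\delta_\ell$. We have $\sum_\ell2\delta_\ell<\delta$. If none of these events occurs, the algorithm stops by epoch $\ell_1$ and outputs $\pi^*$, with $T\le30T_{\ell_1}$.

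\medskip\noindent\textbf{The bound in expectation.}
Given the past, each epoch $\ell\ge\ell_2$ ends the run with probability at least $0.9^2>0.8$. Hence
\[
\E[T]\le15\sum_{\ell\ge1}T_\ell\cdot0.2^{\max\{\ell-\ell_2,\,0\}}=\Oh(T_{\ell_2}).
\]

\medskip\noindent\textbf{Oracle calls.}
A subroutine with parameters $q,\delta$ makes $\Oh(D(M+m^2\Lambda+m^2b^216^m))$ oracle calls. Since $16^m=\Oh(d^8)$ and $b^2\le1/q$, this is $\Oh(d^{11}q^{-1}\log(1/\delta))$. So epoch $\ell$ makes $\Oh(d^{11}\ell^3q^{-1}\log(1/\delta))$ calls. An epoch $\ell$ that is started makes at least $2^\ell$ pulls, so there are at most $\log_2T$ epochs. Summing over them proves the last claim. \qed

\section{Proof of Corollary \ref{cor:deg}}
By Proposition~\ref{prop:measures}, $\gamma_*\le2(c+1)\rho_*\log(2d)$. If $q=\delta$, then $\chi=1$. Otherwise $q=1/(10d)$, and $\gamma_*\chi\le2(c+1)\rho_*\log(1/\delta)$. In both cases $1/q\le10d$. Substituting into Theorem~\ref{thm:main} gives the result. \qed

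\end{document}
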